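# Sharp estimates for the support of spike controls of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measure of minimal norm that acts up to a time $T_1<T$ and brings the solution of the heat equation within $\varepsilon$ of a target at time $T$. When the control may act in the whole of a bounded Lipschitz domain of $\mathbb R^n$, its spatial support is known to have Lebesgue measure zero. In that setting we prove, for every target, an explicit bound for the $(n-1)$-dimensional Hausdorff measure of the support and for the volume of its neighborhoods. For exactly reachable targets the bound has order $\sqrt{\log(1/\varepsilon)}$. This order is optimal in every domain for the neighborhoods, and on intervals and balls for the Hausdorff measure. On an interval we also find the best leading constant. For controls confined to a subregion, we show that concentration at $T_1$ can fail. We extend the bound to the part of the control acting at $T_1$, provided the subregion is compactly contained in a domain satisfying the Lebeau–Robbiano inequality.

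*Keywords:* heat equation, approximate controllability, Borel measures, sparsity, Hausdorff measure.

## 1. Introduction

This paper is concerned with the size of the set on which a control of minimal total variation acts. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary $\Gamma$. Let $\omega\subset\Omega$ be a nonempty open set with finitely many components, and fix $0<T_0<T_1<T$. We put $\tau=T-T_1$ and $Q_0=(\Omega\cap\bar\omega)\times[T_0,T_1]$. To each real Borel measure $u\in M(Q_0)$ we associate the solution $y_u$ of

$$
\begin{cases} y'-\Delta y=u&\text{in }\Omega\times(0,T),\\ y=0&\text{on }\Gamma\times(0,T),\\ y(0)=0&\text{in }\Omega.\end{cases}\tag{1}
$$

Given $y_d\in L^2(\Omega)$ and $0<\varepsilon<\|y_d\|_{L^2(\Omega)}$, Casas and Zuazua [1] considered the problem

$$
(\mathrm P)\qquad V(\varepsilon)=\min\big\{\|u\|_{M(Q_0)}:\ \|y_u(T)-y_d\|_{L^2(\Omega)}\le\varepsilon\big\}.
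$$

For $\omega=\Omega$, their main result is that the solution is unique, has the form $\bar u_\Omega\otimes\delta_{T_1}$, and that $S=\operatorname{supp}\bar u_\Omega$ has Lebesgue measure zero. This does not say how large $S$ is, or how it grows as $\varepsilon$ decreases.

To answer these questions, let $\ell$ be the inradius of $\Omega$ and define

$$
L=\log\Big(e+\frac{V(\varepsilon/2)}{\tau^{n/4}\,\varepsilon}\Big),\qquad \kappa=\sqrt{\frac L\tau}+\frac{\ell}{\tau}.\tag{2}
$$

For $X\subset\Omega$ we write $X^r=\{x\in\Omega:\operatorname{dist}(x,X)<r\}$. Our main result, Theorem 2, states that for $\omega=\Omega$ and every target

$$
\mathcal H^{n-1}(S)\le C|\Omega|\kappa,\qquad |S^r|\le C|\Omega|\kappa r\quad\forall r>0.
$$

The constant depends only on $n$ and on the density of the complement of $\Omega$. If $y_d$ is exactly reachable, then $\kappa\sim\sqrt{\tau^{-1}\log(1/\varepsilon)}$ as $\varepsilon\to0$. We prove matching lower bounds for $|S^r|$ at the scale $r\approx1/\kappa$ in every domain, and for $\mathcal H^{n-1}(S)$ on intervals and, with radial data, on balls. For $\Omega=(0,\pi)$ there are at most $\sqrt{L/\tau}+O(1)$ spikes, and this is attained up to the additive constant.

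The introduction of [1] describes the optimal measure as concentrated at $T_1$. We will see that, as soon as $\Omega\setminus\bar\omega\neq\emptyset$, this fails for some targets. The control may then also act on $\partial\omega$ at earlier times. We estimate the part acting at $T_1$ when $\bar\omega\subset\Omega$ and $\Omega$ satisfies the Lebeau–Robbiano inequality, and the whole control when $n=1$.

Related problems with measures as initial data were studied in [2,3], and with space-time measures in [4]. For the initial data problem, analyticity shows that the support is a null set, and a finite set if $n=1$. The finer error estimates of [3] rely on an assumption that forces finitely many atoms. In [5] finiteness is obtained by retaining only finitely many moments of the data. In statistics, atoms of Gaussian mixture estimators have been counted through the zeros of a dual function: in one dimension in [6], and in several dimensions, for random samples, in [7]. Our estimates are deterministic and need no structural assumption on the target. We know of no earlier quantitative bound for the support of the solution of (P).

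Our general scheme is that of Donnelly and Fefferman [8] for nodal sets: extend holomorphically, bound the growth, and count zeros. Jakobson and Mangoubi [9] carried it over to neighborhoods of nodal sets, and [10,11] treat nodal sets of parabolic equations. The scheme requires a doubling estimate, which is delicate near a rough boundary. For instance, the sharp nodal bound for Dirichlet eigenfunctions in [12] assumes a small Lipschitz constant. The new ingredient here is Lemma 3. It shows that, at the *extremal* level of the adjoint state, positivity of the heat kernel gives a doubling estimate of the right order at the scale of the distance to $\Gamma$, in any Lipschitz domain. A comparison with the heat flow was used in a similar spirit in [13] to locate maxima of eigenfunctions.

In Section 2 we write the optimality system and estimate the adjoint datum. Section 3 contains the main theorem, and Section 4 shows that it is sharp. Control subregions are considered in Section 5.

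## 2. The optimality system for problem (P)

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\|u\|$ for the norm of a measure. Let $A=-\Delta$ with Dirichlet conditions. Its eigenvalues are $\lambda_j$, its orthonormal eigenfunctions are $e_j$, and $\Pi_\lambda$ is the spectral projection associated with $[0,\lambda]$.

We use the following standard facts about $E(t)=e^{-tA}$. Its kernel satisfies

$$
0<p_t(x,y)\le G_t(x-y)=(4\pi t)^{-n/2}e^{-|x-y|^2/4t},\qquad\text{so that}\quad\|E(t)\|_{L^2\to L^\infty}\le(8\pi t)^{-n/4}.\tag{3}
$$

For $t>0$ and $g\in L^2(\Omega)$, the function $E(t)g$ belongs to $C_0(\Omega)$ and is analytic in $x$ and in $t$. Moreover, $E(t)$ is injective on $M(\Omega)$. Indeed, if $E(t)w=0$, then $w$ annihilates every $e_j$. Thus $E(s)w=0$ for all $s>0$, and $w=0$.

The adjoint state with final datum $g$ is $\varphi_g(\cdot,t)=E(T-t)g$, and

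$$
(y_u(T),g)=\int_{Q_0}\varphi_g\,du.
$$

Problem (P) has a solution [1]. The next theorem gives its optimality conditions, which go back to [1], together with the bound for the multiplier that we need.

**Theorem 1.** *There exists $\bar g\in L^2(\Omega)$ such that, with $\bar\varphi=\varphi_{\bar g}$, every solution $\bar u$ of* (P) *satisfies*

$$
\max_{Q_0}|\bar\varphi|=1,\qquad\int_{Q_0}\bar\varphi\,d\bar u=\|\bar u\|,\qquad y_d=y_{\bar u}(T)+\varepsilon\,\frac{\bar g}{\|\bar g\|_2}.\tag{4}
$$

*In particular, $\bar u$ is supported in the compact set $Z=\{(x,t)\in Q_0:|\bar\varphi(x,t)|=1\}$. Furthermore,*

$$
\|\bar g\|_2\le2\tau^{n/4}e^L.\tag{5}
$$

*Conversely, if $\bar g$ and $\bar u\ne0$ satisfy* (4), *then $\|y_d\|_2>\varepsilon$, $\bar u$ solves* (P), *and all solutions are supported in $Z$.*

**Proof.** Consider the convex set $K=\{y_u(T):\|u\|\le V(\varepsilon)\}$. No point of $K$ is at distance less than $\varepsilon$ from $y_d$, since otherwise a smaller multiple of the corresponding control would be admissible. Hence, for every solution, $y_{\bar u}(T)$ is the projection of $y_d$ on $K$, and $h=y_d-y_{\bar u}(T)$ has norm $\varepsilon$. The variational inequality of the projection reads

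$$
\int_{Q_0}\varphi_h\,d\bar u=V(\varepsilon)\max_{Q_0}|\varphi_h|.
$$

This maximum is positive, by analyticity and injectivity. Dividing $h$ by it gives $\bar g$ and (4).

If $u$ is optimal for the tolerance $\varepsilon/2$, then

$$
\varepsilon\|\bar g\|_2=(\bar g,y_d-y_u(T))+\int_{Q_0}\bar\varphi\,d(u-\bar u)\le\frac\varepsilon2\|\bar g\|_2+V(\varepsilon/2),
$$

which implies (5).

Conversely, (4) gives $(\bar g,y_d)=\|\bar u\|+\varepsilon\|\bar g\|_2$, so $\|y_d\|_2>\varepsilon$. Every admissible $u$ satisfies

$$
\|u\|\ge\int_{Q_0}\bar\varphi\,du\ge(\bar g,y_d)-\varepsilon\|\bar g\|_2=\|\bar u\|,
$$

and equality forces $\operatorname{supp}u\subset Z$. ∎

When $\omega=\Omega$, (3) gives $|\bar\varphi(\cdot,t)|\le E(T_1-t)1<1$ for $t<T_1$. Thus $\bar u=\bar u_\Omega\otimes\delta_{T_1}$, and $\bar u$ is unique because $E(\tau)$ is injective. This is the structure found in [1].

## 3. The size of the support

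Since $\Omega$ is bounded and Lipschitz, there exists $\theta>0$ such that

$$
|B(p,\rho)\setminus\Omega|\ge\theta\,|B(p,\rho)|\qquad\forall p\in\Gamma,\ \rho>0.\tag{6}
$$

For convex domains one can take $\theta=1/2$.

**Theorem 2.** *Let $\omega=\Omega$, let $\bar u_\Omega\otimes\delta_{T_1}$ be the solution of* (P), *and let $S=\operatorname{supp}\bar u_\Omega$. There exist $c,C>0$, depending only on $n$ and $\theta$, such that*

$$
\mathcal H^{n-1}(S)\le C|\Omega|\kappa,\qquad |S^r|\le C|\Omega|\kappa r\quad\forall r>0,\qquad\operatorname{dist}(S,\Gamma)\ge\frac c\kappa.\tag{7}
$$

The proof requires four lemmas. Until it is completed, $c$ and $C$ depend only on $n$ and $\theta$ unless otherwise stated. We fix $\chi\in C_c^\infty(-1,5)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,4]$. We also write $d(a)=\operatorname{dist}(a,\Gamma)$ and

$$
W(a,\rho)=\{x+iy\in\mathbb C^n:\ |x-a|_\infty<\rho,\ |y|_\infty<\rho\}.
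$$

The first lemma is a standard consequence of the finite propagation method of [14].

**Lemma 1.** *Let $F\in C_c^\infty(\mathbb R)$ and $\mu>0$. The kernel $K_\mu(x,y)=\sum_jF(\lambda_j/\mu^2)e_j(x)e_j(y)$ of $F(A/\mu^2)$ satisfies*

$$
\int_{\{y\in\Omega:\,|x-y|\ge R/\mu\}}|K_\mu(x,y)|\,dy\le\frac C{1+R}\qquad\forall x\in\Omega,\ R\ge0,
$$

*where $C$ depends only on $n$ and $F$. In particular, the norm of $F(A/\mu^2)$ in $L^1(\Omega)$ and in $L^\infty(\Omega)$ is at most $C$.*

**Proof.** After a dilation we may assume that $\mu=1$. Put $f(\xi)=F(\xi^2)$, so that $F(A)=\frac1{2\pi}\int\hat f(s)\cos(s\sqrt A)\,ds$. Take an even $\eta\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. For $R\ge1$, define $f_R$ by $\hat f_R(s)=(1-\eta(s/R))\hat f(s)$. Since $\hat f$ is a Schwartz function,

$$
(1+\xi^2)^n|f_R(\xi)|\le CR^{-n-1}.
$$

By (3), the operator $(I+A)^{-n}=\frac1{(n-1)!}\int_0^\infty t^{n-1}e^{-t}E(t)\,dt$ maps $L^2$ into $L^\infty$ with norm at most $C$. Therefore $\|f_R(\sqrt A)\|_{L^2\to L^\infty}\le CR^{-n-1}$, and similarly $\|K_1(x,\cdot)\|_2\le C$.

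Waves propagate with speed one. Thus, if $v$ vanishes in $B(x,R)$, then $F(A)v=f_R(\sqrt A)v$ near $x$. It follows that

$$
\|K_1(x,\cdot)\|_{L^2(\Omega\setminus B(x,R))}\le CR^{-n-1}.
$$

The Cauchy–Schwarz inequality on the unit ball and on dyadic shells around $x$ gives the result. ∎

In the next two lemmas, $L\ge1$ is arbitrary, $\kappa=\sqrt{L/\tau}+\ell/\tau$, and $\psi$ is a function such that

$$
\psi=E(\tau)g,\qquad\|\psi\|_\infty\le1,\qquad\|g\|_2\le2\tau^{n/4}e^L.\tag{8}
$$

**Lemma 2.** *There exist $\beta\ge1$ and $\gamma\in(0,1)$, depending only on $n$, such that*

$$
\|\Delta^k\psi\|_\infty\le\big(\beta\max\{\kappa^2,k/\tau\}\big)^k\qquad\forall k\ge1,\tag{9}
$$

*and, for every $a\in\Omega$, $\psi$ extends holomorphically to $W(a,\gamma d(a))$ with modulus at most $Ce^{\beta\kappa d(a)}$.*

**Proof.** Choose $F\in C_c^\infty(\mathbb R)$ with $F(\lambda)=\lambda$ on $\operatorname{supp}\chi$. Then

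$$
A^k\chi(A/\kappa^2)\psi=\kappa^{2k}F(A/\kappa^2)^k\chi(A/\kappa^2)\psi,
$$

whose maximum norm is at most $C^{k+1}\kappa^{2k}$ by Lemma 1. For the remaining part we write $E(\tau)=E(\tau/2)E(\tau/2)$ and use (3), (8) and $\tau\kappa^2\ge L$:

$$
\|A^k(I-\chi(A/\kappa^2))\psi\|_\infty\le2e^L\sup_{\lambda\ge4\kappa^2}\lambda^ke^{-\tau\lambda/2}\le2\sup_{\lambda\geq0}\lambda^ke^{-\tau\lambda/4}=2\Big(\frac{4k}{e\tau}\Big)^k.
$$

This proves (9).

We now add one variable, as in [10]. By (9), the series

$$
U(x,s)=\sum_{k\ge0}\frac{s^{2k}}{(2k)!}A^k\psi(x)
$$

converges locally uniformly to a harmonic function in $\Omega\times\mathbb R$, with $U(\cdot,0)=\psi$. Let $d=d(a)$. Since $k^k/(2k)!\le1/k!$ and $d\le\ell\le\tau\kappa$, we have

$$
|U(x,s)|\le e^{\sqrt\beta\kappa|s|}+e^{\beta s^2/\tau}\le2e^{\beta\kappa d}\qquad\text{for }|s|\le d.
$$

Apply the interior derivative estimates for harmonic functions in the ball of $\mathbb R^{n+1}$ with center $(a,0)$ and radius $d$. They show that the Taylor series of $\psi$ at $a$ converges in $W(a,\gamma d)$, for some $\gamma=\gamma(n)$, with the stated bound. ∎

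The following lemma is the key step. If $\psi$ were too flat at a point where it equals one, the heat flow starting from $\psi$ would remain close to one there for too long. The loss of heat through $\Gamma$ forbids this.

**Lemma 3.** *If $\psi(a)=1$ and $d=d(a)$, then*

$$
\kappa d\ge c\qquad\text{and}\qquad\sup_{W(a,\gamma d/8)}|1-\psi|\ge e^{-C\kappa d}.
$$

**Proof.** Put $f=1-\psi$ and $h(t)=1-(E(t)\psi)(a)$ for $t\ge0$. Then

$$
h^{(k)}(0)=\Delta^kf(a)\quad(k\ge0),\qquad|h^{(k)}(t)|\le\|\Delta^k\psi\|_\infty\quad(k\ge1).
$$

Let $p\in\Gamma$ satisfy $|a-p|=d$. Using $\psi\le1$, (3), and (6) in the ball $B(p,\sqrt t)$, we get

$$
h(t)\ge\int_{\mathbb R^n\setminus\Omega}G_t(a-y)\,dy\ge\theta\,|B(0,1)|\,(4\pi)^{-n/2}e^{-(d+\sqrt t)^2/4t}\ge c_1e^{-d^2/2t},\tag{10}
$$

where $c_1\in(0,1)$ depends only on $n$ and $\theta$. Since $h(0)=0$ and $\kappa^2\ge1/\tau$, (9) and (10) give

$$
c_1e^{-1/2}\le h(d^2)\le\beta\kappa^2d^2.
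$$

Thus $D=\kappa d$ satisfies $D\ge c$.

Let $q$ be the smallest integer with $q\ge e^2\beta D+2\log(2/c_1)$. Then $D\le q\le CD$. Choose

$$
t=\frac q{e^2\beta\max\{\kappa^2,q/\tau\}}.
$$

As $d^2/\tau\le D$, we have

$$
\frac{d^2}t=e^2\beta\max\Big\{\frac{D^2}q,\frac{d^2}\tau\Big\}\le e^2\beta D\le q.
$$

Hence (10) yields $h(t)\ge c_1e^{-q/2}\ge2e^{-q}$. On the other hand, (9) and $q!\ge(q/e)^q$ give $t^q\|\Delta^q\psi\|_\infty/q!\le e^{-q}$. By Taylor's formula,

$$
e^{-q}\le\sum_{k=0}^{q-1}\frac{t^k}{k!}\,|\Delta^kf(a)|.\tag{11}
$$

Let $m$ be the supremum of $|f|$ in $W(a,\gamma d/8)$. Cauchy's inequalities give

$$
|\Delta^kf(a)|\le n^k(2k)!\Big(\frac8{\gamma d}\Big)^{2k}m.
$$

For $k<q$ we have $(2k)!/k!\le(2q)^k$. Also $qt\le q^2/\kappa^2\le Cd^2$. So the $k$-th term in (11) is at most $C^km$. We conclude that $m\ge e^{-Cq}\ge e^{-CD}$, with a larger $C$. ∎

The last lemma is a local covering estimate of the type obtained in [9]. We give a direct proof, based on a differential inequality in the manner of Carleman.

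**Lemma 4.** *Let $f\not\equiv0$ be bounded and holomorphic in $W(a,\rho)$, and suppose that*

$$
\sup_{W(a,\rho)}|f|\le e^N\sup_{W(a,\rho/8)}|f|,\qquad N\ge1.
$$

*Let $0<r\le\rho/8$, and let $X$ be a set of real zeros of $f$ in $\{|x-a|_\infty\le\rho/8\}$ whose mutual distances are at least $2r$. Then $\#X\le CN(\rho/r)^{n-1}$, where $C$ depends only on $n$.*

**Proof.** We may assume that $a=0$, $\rho=4$ and $\sup|f|=1$. For $\delta>0$, the function

$$
v=\frac12\log\frac{|f|^2+\delta}{1+\delta}
$$

is smooth, subharmonic in each complex variable, and satisfies $\log|f|\le v\le0$. Set $H=(-\frac\pi2,\frac\pi2)^n$, $\zeta(x)=\prod_j\cos x_j$, and

$$
I(y)=-\int_H\zeta(x)\,v(x+iy)\,dx\ge0,\qquad|y|_\infty<4.
$$

Two integrations by parts give $\int_H\zeta\,\partial_{x_j}^2v\,dx\le I$, since the boundary terms have the sign of $v$. Consequently

$$
0\le\int_H\zeta\,(\partial_{x_j}^2+\partial_{y_j}^2)v\,dx\le I-\partial_j^2I.\tag{12}
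$$

Let $y\in[-1,1]^n$. Integrating $\partial_j^2I\le I$ over unit segments from $y$, in both senses of the $j$-th direction, we obtain

$$
0\le I(y)\cosh1\pm\partial_jI(y)\sinh1.
$$

Hence $|\partial_jI|\le2I$ in $[-1,1]^n$, and $\max I\le e^{4n}\min I$ in this cube.

There is a point $z^*\in\overline{W(0,1/2)}$ with $v(z^*)\ge-N$. The polydisc with center $z^*$ and radius $3$ lies in $W(0,4)$ and contains $H+i[-1,1]^n$. The mean value inequality in this polydisc gives $\int_{[-1,1]^n}I\,dy\le(9\pi)^nN$. Therefore

$$
I+|\nabla I|\le CN\qquad\text{in }[-1,1]^n.
$$

Now integrate (12) over $|y|_\infty<r$, sum over $j$, and let $\delta\to0$. We find that the positive measure $\nu=\Delta_{\mathbb R^{2n}}\log|f|$ satisfies

$$
\nu\big(\{|x|_\infty<1,\ |y|_\infty<r\}\big)\le CNr^{n-1}.
$$

The open balls of $\mathbb C^n$ with radius $r$ and centers in $X$ are disjoint and lie in this set. By Lelong's inequality [15], a ball of radius $r$ centered at a zero of $f$ has $\nu$-measure at least $c_nr^{2n-2}$. Thus $\#X\le CNr^{1-n}$. ∎

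**Proof of Theorem 2.** By Theorem 1, $\psi=E(\tau)\bar g$ satisfies (8), and $S\subset\{\psi=1\}\cup\{\psi=-1\}$. Since $-\psi$ also satisfies (8), it suffices to prove (7) for $Y=\{\psi=1\}$. The distance estimate is contained in Lemma 3.

By Vitali's covering lemma there are points $a_i\in Y$ such that, with $\rho_i=\gamma d(a_i)$, the balls $B(a_i,\rho_i/40)$ are disjoint and the balls $B(a_i,\rho_i/8)$ cover $Y$. The disjoint balls lie in $\Omega$, so

$$
\sum_i\rho_i^n\le C|\Omega|.
$$

Lemma 3 gives $\rho_i/8\ge r_0:=c'/\kappa$, with $c'=c'(n,\theta)>0$. Lemmas 2 and 3 show that Lemma 4 applies to $1-\psi$ in $W(a_i,\rho_i)$, with $N=C\kappa\rho_i$.

Let $r\le r_0$, and let $X$ be a maximal subset of $Y$ with mutual distances at least $2r$. Then

$$
\#X\le\sum_iC\kappa\rho_i\Big(\frac{\rho_i}r\Big)^{n-1}\le C|\Omega|\kappa\,r^{1-n}.
$$

The balls of radius $3r$ centered in $X$ cover $Y^r$, whence $|Y^r|\le C|\Omega|\kappa r$. Letting $r\to0$ in the same covering gives the bound for $\mathcal H^{n-1}(Y)$. Finally, for $r>r_0$ we have $|Y^r|\le|\Omega|\le|\Omega|\kappa r/c'$. ∎

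**Remark 1.** The number $\kappa$ can be estimated from the data. If $y_d=y_u(T)$ for some $u\in M(Q_0)$, then $V(\varepsilon/2)\le\|u\|$. Since $V$ is nonincreasing and positive for small $\varepsilon$, we get $L=\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

For an arbitrary target and $\omega=\Omega$, choose $\lambda$ with $\|y_d-\Pi_\lambda y_d\|_2\le\varepsilon/2$. The control $(e^{\tau A}\Pi_\lambda y_d)\otimes\delta_{T_1}$ shows that

$$
\kappa\le\sqrt\lambda+\Big[\frac1\tau\log\Big(e+\frac{|\Omega|^{1/2}\|y_d\|_2}{\tau^{n/4}\varepsilon}\Big)\Big]^{1/2}+\frac\ell\tau.
$$

For example, $\mathcal H^{n-1}(S)=O(1/\varepsilon)$ if $y_d\in H_0^1(\Omega)$.

**Remark 2.** Only (8) was used in the proof. Consider the penalized problem of [3], which minimizes $\frac12\|E(\tau)w-y_d\|_2^2+\alpha\|w\|$ over $M(\Omega)$. If $\bar w$ is its solution and $g=(y_d-E(\tau)\bar w)/\alpha$, the optimality conditions say that $|E(\tau)g|\le1$, with equality on $\operatorname{supp}\bar w$. Comparison with $w=0$ gives $\|g\|_2\le\|y_d\|_2/\alpha$. So (7) holds for $\operatorname{supp}\bar w$, for every $y_d\in L^2(\Omega)$, with $L=\log(e+\tau^{-n/4}\|y_d\|_2/\alpha)$.

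## 4. Sharpness of the estimates

In this section $\omega=\Omega$ and $S$ is as in Theorem 2. The order $\kappa$ is attained along a fixed target, for all small $\varepsilon$.

**Theorem 3.** *Let $y_d=E(\tau)u_0$ with $u_0\in L^1(\Omega)\setminus\{0\}$, and set*

$$
m_0=\inf\Big\{|O|:\ O\subset\Omega,\ \int_O|u_0|\,dx\ge\tfrac12\|u_0\|_1\Big\}>0.
$$

*Then $\kappa\sim\sqrt{\tau^{-1}\log(1/\varepsilon)}$ as $\varepsilon\to0$, and there exists $R=R(n)$ such that, for all sufficiently small $\varepsilon$,*

$$
|S^{R/\kappa}|\ge m_0.\tag{13}
$$

*If $n=1$, or if $\Omega$ is a ball and $u_0$ is radial, then for all sufficiently small $\varepsilon$*

$$
c\,m_0\,\kappa\le\mathcal H^{n-1}(S)\le C|\Omega|\kappa,
$$

*where $c,C>0$ depend only on $n$.*

**Proof.** The behavior of $\kappa$ follows from Remark 1. Let $\mu=\kappa/4$ and $\chi_\mu=\chi(A/\mu^2)$. Since $\|E(\tau)(\bar u_\Omega-u_0)\|_2\le\varepsilon$, for small $\varepsilon$ we have

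$$
\|\chi_\mu(\bar u_\Omega-u_0)\|_2\le e^{5\tau\mu^2}\varepsilon\le\sqrt\varepsilon.
$$

Also $\chi_\mu u_0\to u_0$ in $L^1(\Omega)$. This is clear for $u_0\in L^2(\Omega)$, and the general case follows by density from Lemma 1. Hence $\chi_\mu\bar u_\Omega\to u_0$ in $L^1(\Omega)$.

As $\|\bar u_\Omega\|\le\|u_0\|_1$, Lemma 1 gives

$$
\int_{\Omega\setminus S^{R/\kappa}}|\chi_\mu\bar u_\Omega|\,dx\le\frac C{1+R/4}\,\|u_0\|_1\le\frac14\|u_0\|_1
$$

for a suitable $R=R(n)$. For small $\varepsilon$, the set $S^{R/\kappa}$ therefore carries at least half of the integral of $|u_0|$. This proves (13).

Put $r=R/\kappa$. If $n=1$, then $|S^r|\le2r\,\#S$, and the lower bound follows. In the radial case, uniqueness implies that $\bar u_\Omega$ is invariant under rotations. So $S$ is a union of concentric spheres, possibly together with their center. Treating separately the spheres of radius less than $r$, we get

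$$
m_0\le|S^r|\le|B(0,2r)|+2^nr\,\mathcal H^{n-1}(S).
$$

Since $r\to0$, the lower bound follows again. The upper bound is Theorem 2 with $\theta=1/2$. ∎

For $u_0\equiv1$ we have $m_0=|\Omega|/2$, so the dependence on $|\Omega|$ and $\tau$ is also asymptotically correct. The theorem covers the problem of driving a nonzero initial datum $y_0\in L^2(\Omega)$ to within $\varepsilon$ of zero, which corresponds to $u_0=-E(T_1)y_0$. The radial case shows that for $n\ge2$ the dimension $n-1$ cannot be lowered.

In dimension one we can determine the leading constant.

**Lemma 5.** *Let $\Omega=(0,\pi)$ and $\psi=E(\tau)g$, with $\|g\|_2\le2\tau^{1/4}e^L$ and $L\ge1$. The equation $|\psi(x)|=1$ has at most $2\sqrt{L/\tau}+C_\tau$ solutions in $\Omega$, counted with multiplicity.*

**Proof.** We have $\psi=\sum_kb_k\sin kx$, with $|b_k|\le C_\tau e^{L-\tau k^2}$. Completing the square in $k$, we see that

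$$
\sum_{k>m}16^k|b_k|<1\qquad\text{whenever }m\ge\sqrt{L/\tau}+C_\tau.\tag{14}
$$

Fix the smallest such integer $m$, and suppose that there are at least $2m+1$ solutions. Define $F$, holomorphic in $\mathbb C\setminus\{0\}$, by $F(e^{ix})=e^{imx}(1-\psi(x))$. Since $\psi$ is odd, $F$ has zeros $z_0,\dots,z_{2m}$ on the unit circle, repeated according to multiplicity. Newton's interpolation formula gives

$$
1=F(1)=F[z_0,\dots,z_{2m},1]\prod_{j=0}^{2m}(1-z_j).
$$

The corresponding divided difference of $z^{m\pm k}$ vanishes for $0\le k\le m$. For $k>m$ it is a sum of $\binom{m+k}{2m+1}\le2^{m+k}$ terms of modulus one. Hence

$$
1\le2^{2m+1}\sum_{k>m}2^{m+k}|b_k|\le\sum_{k>m}16^k|b_k|,
$$

which contradicts (14). ∎

**Theorem 4.** *Let $\omega=\Omega=(0,\pi)$. For every target, $\#S\le\sqrt{L/\tau}+C_\tau$. Conversely, for every $N\ge1$ there are $y_d$ and $\varepsilon$ such that $\#S=N\ge\sqrt{L/\tau}-C_\tau$.*

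**Proof.** Each point of $S$ is an interior extremum of $\psi=E(\tau)\bar g$, and therefore a multiple solution of $|\psi|=1$. The upper bound follows from Lemma 5.

For the converse, put $x_j=(2j-1)\pi/(2N)$ and take

$$
\bar g=e^{\tau N^2}\sin Nx,\qquad\bar u=\frac1N\sum_{j=1}^N(-1)^{j-1}\delta_{x_j}\otimes\delta_{T_1},\qquad\varepsilon=e^{-\tau N^2}.
$$

Define $y_d$ by (4). By Theorem 1, $\bar u$ is the solution of (P). The control $\bar u+(\sqrt{2/\pi}\sin Nx)\otimes\delta_{T_1}$ reaches $y_d$ exactly and has norm at most $3$. Thus $L\le\tau N^2+C_\tau$. ∎

## 5. The case of a control subregion

We return to a general $\omega$, and first show that the optimal control need not act at $T_1$ at all.

**Proposition 1.** *If $\Omega\setminus\bar\omega\ne\emptyset$, then for every $\varepsilon>0$ there is a target with $\|y_d\|_2>\varepsilon$ for which every solution of* (P) *is supported in $\{t<T_1\}$.*

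**Proof.** Take a nonzero $\psi_0\in C_c(\Omega\setminus\bar\omega)$ with $\psi_0\ge0$. By (3), $\sigma=\sup_\omega E(T_1-T_0)\psi_0$ is positive. Since $E(\tau)$ is injective on $M(\Omega)$, the space $E(\tau)L^2(\Omega)$ is dense in $C_0(\Omega)$. Choose $g$ with $\|E(\tau)g-\psi_0\|_\infty<\sigma/2$. Then $|\varphi_g|<\sigma/2$ on $Q_0\cap\{t=T_1\}$, whereas $\max_{Q_0}\varphi_g>\sigma/2$.

Let $\bar g=g/\max_{Q_0}|\varphi_g|$. The corresponding set $Z$ does not meet $\{t=T_1\}$. Pick $z\in Z$, put $\bar u=\bar\varphi(z)\delta_z$, define $y_d$ by (4), and apply Theorem 1. ∎

We say that $\Omega$ satisfies the Lebeau–Robbiano inequality if, for every ball $B\subset\Omega$, there is a constant $C_B$ such that

$$
\|\Pi_\lambda v\|_2\le C_Be^{C_B\sqrt\lambda}\,\|\Pi_\lambda v\|_{L^2(B)}\qquad\forall v\in L^2(\Omega),\ \lambda>0.\tag{15}
$$

By [16, Theorem 3], this holds in every bounded Lipschitz domain that is locally star-shaped. That class contains the $C^1$ domains, the convex domains and the Lipschitz polyhedra.

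Recall that $Z$ contains the support of every solution of (P). We set $Z_1=\{x:(x,T_1)\in Z\}$. Part (i) below is an elementary consequence of the maximum principle and analyticity; the estimates are in (ii) and (iii).

**Theorem 5.** *The following statements hold, with constants depending only on $\Omega$, $\omega$ and $\tau$.*

*(i) $Z\subset(Z_1\times\{T_1\})\cup(\partial\omega\times[T_0,T_1))$. For each $x$, there are only finitely many $t$ with $(x,t)\in Z$.*

*(ii) If $\bar\omega\subset\Omega$ and* (15) *holds, then $\mathcal H^{n-1}(Z_1)\le C\sqrt L$ and $|Z_1^r|\le C\sqrt L\,r$ for all $r>0$.*

*(iii) If $n=1$, then* (P) *has a unique solution, which is a combination of at most $C\sqrt L$ Dirac measures in space-time.*

**Proof.** (i) The function $t\mapsto\bar\varphi(x,t)$ is analytic in $(-\infty,T)$ and tends to zero at $-\infty$. So it takes the values $\pm1$ finitely many times in $[T_0,T_1]$. If $(x,t)\in Z$ with $x\in\omega$ and $t<T_1$, the strong maximum principle for the backward heat equation would make this function constant on $[t,T_1]$, which is impossible.

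(ii) Let $\psi=E(\tau)\bar g$ and $M=\|\psi\|_\infty$. By (4), $|\psi|\le1$ in $\omega$ and $M\ge1$. Fix a ball $B_0\subset\omega$, and cover $\bar\omega$ by finitely many balls $B_i=B(a_i,\rho_i/16)$, $i\ge1$, with $\rho_i=\gamma d(a_i)$.

Let $\lambda=KL$, where $K\ge1$ will be chosen below, and let $w=\psi-\Pi_\lambda\psi$. From (3) and (5),

$$
\eta:=\|w\|_\infty+\|w\|_2+\|\Delta w\|_2\le Ce^{L-\tau\lambda/2}.
$$

For large $K$, independent of $L$, this gives $\eta\le\min\{1/2,\,e^{-\tau\lambda/4}\}$.

By (3) with $t=1/\lambda$, we have $\|\Pi_\lambda v\|_\infty\le e\lambda^{n/4}\|\Pi_\lambda v\|_2$. Apply (15) to $\psi$ in $B_0$ and to $\Delta\psi$ in $B_i$. We obtain

$$
M\le e^{C\sqrt\lambda},\qquad\frac12\le\|\Pi_\lambda\psi\|_\infty\le\frac{e\lambda^{n/4}}{\lambda_1}\|\Pi_\lambda\Delta\psi\|_2\le e^{C\sqrt\lambda}\big(\|\Delta\psi\|_{L^2(B_i)}+\eta\big),
$$

with $C$ independent of $K$. Fix $K$ so large that $e^{C\sqrt\lambda-\tau\lambda/4}\le1/4$ for all $\lambda\ge K$. Then $M\le e^{C\sqrt L}$ and $\|\Delta\psi\|_{L^2(B_i)}\ge e^{-C\sqrt L}$.

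Lemma 2 applies to $\psi/M$, and $\kappa\le C\sqrt L$. Together with Cauchy's inequalities, this gives

$$
\sup_{W(a_i,\rho_i)}|1\mp\psi|\le e^{C\sqrt L},\qquad\sup_{W(a_i,\rho_i/8)}|1\mp\psi|\ge e^{-C\sqrt L}.
$$

We apply Lemma 4 with $N=C\sqrt L$ in each of these finitely many cubes, and conclude as in the proof of Theorem 2.

(iii) After a change of scale, $\Omega=(0,\pi)$. Lemma 5 gives $\#Z_1\le C\sqrt L$. The set $\partial\omega$ is finite, so it remains to count the zeros on $[0,\infty)$ of

$$
h(s)=1\mp\bar\varphi(x,T_1-s)=1\mp\sum_kb_ke^{-k^2s}\sin kx
$$

for a fixed $x$. Let $m$ be the smallest integer allowed in (14). The operator $\prod_{j=1}^m\big(1+j^{-2}\frac d{ds}\big)$ preserves the constant term and annihilates the modes $k\le m$. It multiplies the mode $k>m$ by a number of modulus at most $k^{2m}/(m!)^2\le e^{2k}\le16^k$. By (14), it transforms $h$ into a positive function on $[0,\infty)$. By Rolle's theorem each factor removes at most one zero, so $h$ has at most $m$ zeros. Hence $\#Z\le C\sqrt L$.

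Finally, the difference $v$ of two solutions is supported in $Z$ and satisfies $y_v(T)=0$. Suppose that $v\ne0$, and let $t^*$ be the last time in its support. Then $y_v(T)=E(T-t^*)(v^*+f)$, where $v^*$ is a nonzero combination of Dirac measures and $f\in L^2(\Omega)$. Injectivity gives $v^*=-f$, a contradiction. ∎

If $\partial\omega$ is Lipschitz in (ii), the same two estimates hold for the whole spatial projection of the support, since it lies in $Z_1\cup\partial\omega$. For $n\ge2$ and a proper subregion, Theorem 5 applies to every solution of (P), but we make no claim about uniqueness.

## References

[1] E. Casas, E. Zuazua, Spike controls for elliptic and parabolic PDEs, Systems Control Lett. 62 (2013) 311–318.

[2] E. Casas, B. Vexler, E. Zuazua, Sparse initial data identification for parabolic PDE and its finite element approximations, Math. Control Relat. Fields 5 (2015) 377–399.

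[3] D. Leykekhman, B. Vexler, D. Walter, Numerical analysis of sparse initial data identification for parabolic problems, ESAIM Math. Model. Numer. Anal. 54 (2020) 1139–1180.

[4] E. Casas, K. Kunisch, Parabolic control problems in space-time measure spaces, ESAIM Control Optim. Calc. Var. 22 (2016) 355–370.

[5] K. Liu, E. Zuazua, Moments, time-inversion and source identification for the heat equation, arXiv:2507.02677.

[6] Y. Polyanskiy, Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244.

[7] Y. Han, Y. Shen, Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566.

[8] H. Donnelly, C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988) 161–183.

[9] D. Jakobson, D. Mangoubi, Tubular neighborhoods of nodal sets and Diophantine approximation, Amer. J. Math. 131 (2009) 1109–1135.

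[10] F.-H. Lin, Nodal sets of solutions of elliptic and parabolic equations, Comm. Pure Appl. Math. 44 (1991) 287–308.

[11] Y. Huang, W. Jiang, The nodal sets of solutions to parabolic equations, arXiv:2406.05877.

[12] A. Logunov, E. Malinnikova, N. Nadirashvili, F. Nazarov, The sharp upper bound for the area of the nodal sets of Dirichlet Laplace eigenfunctions, Geom. Funct. Anal. 31 (2021) 1219–1244.

[13] M. Rachh, S. Steinerberger, On the location of maxima of solutions of Schrödinger's equation, Comm. Pure Appl. Math. 71 (2018) 1109–1122.

[14] J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982) 15–53.

[15] E.M. Chirka, Complex Analytic Sets, Kluwer, Dordrecht, 1989.

[16] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014) 2433–2475.
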